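# Reversal of the Bayes Class in Conditional Distributionally Robust Learning from Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional distributionally robust optimization (CDRO) trains a classifier against the worst label distribution near the posterior computed from crowdsourced annotations. The adversary sees the annotations, but the classifier does not. We ask whether this asymmetry can make the population minimizer rank a wrong class strictly above the Bayes class, even when the posterior is exactly right. We determine the largest cost of such a reversal for every number of classes and every ambiguity set that satisfies data processing. For a total variation ball of radius $\varrho$ and $K$ classes, it is $\varrho[1-2/\{K(1-\varrho)\}]_+$. Outside a degenerate regime, which includes binary classification, Huber contamination is the only ambiguity set that never causes a reversal. With $R$ annotators, the cost generically decays at the Chernoff rate for total variation and at the Bhattacharyya rate for $\chi^2$, but only as $1/R$ for Kullback–Leibler balls. Finally, sharing one $f$-divergence budget among all data points removes reversal exactly when $f$ is affine on $[1,\infty)$. This gives a statistical justification for a relaxation that was introduced for computational reasons.

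## 1 Introduction

A standard way to learn from crowdsourced data is to compute the posterior of the true label $\mathrm Y$, given the instance $\mathbf X$ and the annotations $\widetilde{\mathbf Y}$, and to use it as a soft training target [2, 3]. If the posterior is correct, its average over the annotations is the law of $\mathrm Y$ given $\mathbf X$. The population minimizer then predicts the Bayes class, whatever the annotators are like.

Guo, Yi and Wang [1] protect this approach against misspecification. They surround each posterior with an ambiguity set and minimize the expected worst-case loss. They also derive the optimal prediction for a single pair $(\mathbf x,\widetilde{\mathbf y})$. A classifier, however, must give one prediction at $\mathbf x$ for all the annotations that $\mathbf x$ might receive, and averaging does not commute with taking a worst case. This raises a question: *for which ambiguity sets does CDRO retain the Bayes class, and how much can be lost with the others?*

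The closest results on robust classification are positive. Hu et al. [4, Theorem 2] show that, for an $f$-divergence ball around the joint law of $(\mathbf X,\mathrm Y)$, some robust minimizer is a Bayes classifier for the training distribution. They also observe that this can fail when the adversary may only reweight latent groups. CDRO imposes the complementary restriction, since it fixes the weights of the groups $(\mathbf x,\widetilde{\mathbf y})$ and perturbs the law inside each group. Zhu et al. [5] prove consistency for a family of label-distributionally robust losses with hard labels. Neither result covers sets centered at a random posterior.

Our analysis uses the duality between robust decisions and maximum entropy [6]. The characterization we obtain singles out contamination sets [7], which have recently been developed for robust optimization in [8]. It resembles the rigidity of compositions of law-invariant risk measures [9], although we require only that the top class be preserved. Chernoff exponents are known to govern label aggregation [10], and they appear for pseudo-labels in [1, Remark 3.3]. For CDRO, the rate turns out to depend on the ambiguity set as well.

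We make three contributions. (1) We give an exact formula for the worst-case cost of reversal, and we identify all ambiguity sets for which it vanishes. (2) We determine how fast this cost decays as annotators are added. (3) We characterize the $f$-divergences for which the relaxed objective of [1] is free of reversal. All proofs are in Appendix A.

**Notations.** Let $[K]=\{1,\dots,K\}$, and let $\Delta$ be the simplex of distributions on $[K]$, viewed as row vectors, with vertices $e_j$. We write $P(B)=\sum_{j\in B}P_j$ and $z_+=\max(z,0)$, and $H$ denotes Shannon entropy. For $K\ge3$, $u$ is the uniform distribution on $\{3,\dots,K\}$. For a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, put $D_f(Q\|P)=\sum_jP_jf(Q_j/P_j)$, with the conventions $f(0)=f(0+)$, $0f(z/0)=zf'(\infty)$ and $0\cdot\infty=0$. Total variation is $\mathrm{TV}(Q,P)=\frac12\|Q-P\|_1$.

## 2 Framework and Main Result

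### 2.1 Problem Formulation

The classifier is unrestricted, so the CDRO problem separates over instances. Fix $\mathbf x$, and let $p$ be the law of $\mathrm Y$ given $\mathbf X=\mathbf x$. We assume throughout that every $p_j>0$. Let $P\in\Delta$ be the posterior given $\mathbf x$ and $\widetilde{\mathbf Y}$. It is a finitely supported random vector with $\mathbb EP=p$.

Conversely, suppose that $P$ takes the values $P^{(m)}$ with probabilities $\pi_m$. Then $P$ is the posterior in the model $\Pr(\widetilde{\mathbf Y}=m,\mathrm Y=j\mid\mathbf x)=\pi_mP^{(m)}_j$. If there are at most $K$ values, one annotator suffices.

A prediction $\psi\in\Delta$ has loss vector $\ell(\psi)=(\mathcal T(\psi_1),\dots,\mathcal T(\psi_K))$. The function $\mathcal T:[0,1]\to(-\infty,\infty]$ is continuous and convex, and it is differentiable on $(0,1)$ with $\mathcal T'<0$. This covers the cross-entropy $\mathcal T(t)=-\log t$ and the linear loss $\mathcal T(t)=1-t$. Given ambiguity sets $\Gamma(P)\subseteq\Delta$, the objective of [1, Eq. (1)] at $\mathbf x$ is
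$$\mathsf R(\psi)=\mathbb E\Big[\max_{Q\in\Gamma(P)}\langle Q,\ell(\psi)\rangle\Big].\tag{1}$$

**Definition 2.1 (admissible ambiguity sets).** The family $\Gamma$ is *admissible* if its graph is closed, each $\Gamma(P)$ is convex and contains $P$, and
$$Q\in\Gamma(P)\ \Longrightarrow\ QM\in\Gamma(PM)\quad\text{for every }K\times K\text{ stochastic matrix }M.$$

All $f$-divergence balls are admissible. So are the Wasserstein balls with cost $\kappa\mathbf 1(y\ne y')$ used in [1], which are total variation balls. Another example is the *contamination family* $\Gamma(P)=\theta P+(1-\theta)\Delta$, where $\theta\in[0,1]$.

**Definition 2.2 (reversal).** Let $A=\arg\max_j\psi_j$. The prediction $\psi$ is *reversed* if $A$ contains no maximizer of $p$. Its *reversal cost* is then $\max_jp_j-p(A)/|A|$; otherwise the cost is zero. Let $\Lambda(\Gamma)$ be the supremum of this cost over all laws of $P$ and all minimizers of (1).

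The cost of a reversed prediction is its excess misclassification probability under uniform tie-breaking. A cautious prediction that ties the Bayes class with other classes does not count as reversed.

### 2.2 Exact Cost of Reversal

The answer depends on $\Gamma$ through one function of one variable. Define
$$\phi_0(a)=\min\{Q_1:Q\in\Gamma(ae_1+(1-a)e_2)\},\qquad a\in[0,1].$$
This is the lowest probability to which the adversary can push an event of probability $a$. Let $\phi$ be the greatest convex minorant of $\phi_0$. For $f$-divergence balls, joint convexity gives $\phi=\phi_0$. Finally, put
$$\theta=\phi(1),\qquad\delta(a)=\theta a-\phi(a).$$

**Theorem 2.1 (Exact Reversal Cost).** *Let $\Gamma$ be admissible. If $K\theta\le2$, then $\Lambda(\Gamma)=0$. If $K\theta>2$, then for every loss $\mathcal T$ as above,*
$$\Lambda(\Gamma)=\max\left\{\frac{\theta a-\phi(a)}{\theta+\phi(a)}:\ a\in[0,1],\ \phi(a)\ge\frac{\theta}{K\theta-1}\right\}.\tag{2}$$
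*When this value is positive, it is approached by single-annotator models in which all minimizers have the same unique, wrong, top class.*

**Corollary 2.2 (Characterization).** *Let $\Gamma$ be admissible with $K\theta>2$. Reversal never occurs if and only if $\Gamma(P)=\theta P+(1-\theta)\Delta$ for all $P$.*

**Corollary 2.3 (Common Ambiguity Sets).**

*(a) For $\mathrm{TV}(Q,P)\le\varrho$ with $0<\varrho<1$,*
$$\Lambda=\varrho\left(1-\frac{2}{K(1-\varrho)}\right)_+.$$

*(b) For $\chi^2(Q\|P)\le\epsilon$ with $0<\sqrt{2\epsilon}\le(K-4)/(K-1)$, we have $\Lambda=\sqrt\epsilon/(\sqrt8-\sqrt\epsilon)$.*

*(c) For $\mathrm{KL}(Q\|P)\le\epsilon$ and $K\ge3$, we have $\Lambda>0$ for every $\epsilon>0$. As $\epsilon\to0$, $\Lambda\sim\sqrt{2\epsilon}/3$ if $K=3$, and $\Lambda\sim\sqrt\epsilon/2$ if $K\ge4$.*

**Remark 2.1.** A class that the annotators identify with certainty keeps at least a fraction $\theta$ of its mass. A class left at posterior probability $a$ can lose a further $\delta(a)$. CDRO therefore favors classes that are easy to annotate. The effect is not monotone in the amount of information: reversal is impossible both with uninformative annotations and with perfect ones (Appendix A.3).

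**Remark 2.2.** The condition $K\theta\le2$ always holds for $K=2$, so a binary analysis cannot detect reversal. For $K\ge3$, it requires that even a certain label can be pushed down to probability $2/K$. Sets that preserve the support of $P$ have $\theta=1$. By Corollary 2.2, every such admissible family other than $\Gamma(P)=\{P\}$ causes reversals when $K\ge3$.

**Remark 2.3.** The proof uses only the identity $p=\mathbb EP$. If the reference posterior is misspecified, the theorem applies with $p$ defined by this identity. It then compares CDRO with non-robust training on the same soft labels.

## 3 Two Ways of Limiting Reversal

### 3.1 Adding Annotators

Suppose that $R$ annotators are conditionally independent and share a confusion matrix whose rows $\tau_1,\dots,\tau_K$ are distinct and have positive entries. Let $\Lambda_R$ be the supremum of the reversal cost over $p$, with this matrix fixed. For $\beta\in(0,1]$, define
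$$C_\beta(i,j)=\max_{0\le s\le\beta}\Big\{-\log\sum_m\tau_{i,m}^{1-s}\tau_{j,m}^{s}\Big\},\qquad C_\beta=\min_{i\ne j}C_\beta(i,j)>0.$$

**Theorem 3.1 (Decay with the Number of Annotators).** *Let $K\ge3$ and use the cross-entropy loss.*

*(a) Let $\Gamma$ be admissible, with $\phi_0$ convex and $K\theta>2$. Suppose that $\delta(1-z)=z^{\beta+o(1)}$ as $z\downarrow0$, for some $\beta\in(0,1]$. Then $\Lambda_R\le e^{-RC_\beta+o(R)}$. If some class belongs to no pair attaining $C_\beta$, then*
$$\Lambda_R=e^{-RC_\beta+o(R)}.$$

*(b) For the ball $\mathrm{KL}(Q\|P)\le\epsilon$ with $\epsilon>0$, we have $\Lambda_R=O(1/R)$. If the numbers $\mathrm{KL}(\tau_i\|\tau_j)$, $i\ne j$, are distinct, then $\Lambda_R=\Theta(1/R)$.*

**Remark 3.1.** Total variation has $\beta=1$, and $C_1$ is the smallest Chernoff information between two rows. The $\chi^2$ ball has $\beta=1/2$. By concavity in $s$, the smaller of $C_{1/2}(i,j)$ and $C_{1/2}(j,i)$ is the value at $s=1/2$, so $C_{1/2}$ is the smallest Bhattacharyya distance. With a KL ball, the posterior still concentrates exponentially fast. However, the adversary can afford to move mass of order $1/R$ onto an exponentially unlikely class.

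### 3.2 The Relaxed Problem

To avoid nested optimization, [1] uses one Lagrange multiplier for all data points. By linear programming duality, this amounts to constraining the average discrepancy; see [1, Remark 2.3]. For a finite instance space and a general $f$-divergence, the relaxed risk is
$$\mathfrak R_\epsilon(\psi)=\sup\big\{\mathbb E\langle Q,\ell(\psi(\mathbf X))\rangle:\ \mathbb E\,D_f(Q\|P)\le\epsilon\big\}.\tag{3}$$
Here $Q$ ranges over functions of $(\mathbf X,\widetilde{\mathbf Y})$, and both expectations are over $(\mathbf X,\widetilde{\mathbf Y})$. Every instance is assumed to have positive probability.

**Theorem 3.2 (Relaxed Problem).** *Assume that $D_f(Q\|P)>0$ whenever $Q\ne P$.*

*(a) If $f$ is affine on $[1,\infty)$, then $\mathfrak R_\epsilon$ depends only on the law of $(\mathbf X,\mathrm Y)$. For every $\epsilon>0$ and every loss $\mathcal T$ as above, no minimizer is reversed at any instance.*

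*(b) Otherwise, let $K\ge3$ and use the cross-entropy loss. For every sufficiently small $\epsilon>0$, there is a model with one instance and one annotator whose unique minimizer is reversed.*

**Remark 3.2.** Total variation has $f(z)=|z-1|/2$ and falls under (a). The relaxation in [1] thus removes the reversals of Corollary 2.3(a) altogether. The KL, reverse KL, $\chi^2$ and squared Hellinger divergences all fall under (b).

## 4 Worked Examples

Take $K=10$ and the cross-entropy loss. A single annotator recognizes class 2 perfectly and cannot distinguish the other classes. The minimizers of (1) below are exact, by Step 2 of Appendix A.2. Classes $3,\dots,10$ share the remaining probability equally.

| Ambiguity set | $(p_1,p_2)$ | $(\psi_1,\psi_2)$ | Reversal cost | $\Lambda$ |
|---|---|---|---|---|
| $\mathrm{TV}\le0.1$ | $(0.200,\ 0.130)$ | $(0.113,\ 0.117)$ | $0.07$ | $7/90$ |
| $\chi^2\le0.08$ | $(0.275,\ 0.175)$ | $(0.165,\ 0.175)$ | $0.10$ | $1/9$ |

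In both cases CDRO predicts class 2, although class 1 is more than one and a half times as likely.

## 5 Conclusion

With three or more classes, an adversary who sees the annotations can change the predicted class even when the posterior is correct. We have computed the largest cost of this effect and its decay in the number of annotators. With a separate budget for each data point, only contamination avoids it outside the regime $K\theta\le2$. With a shared $f$-divergence budget, it is avoided exactly when $f$ is affine above one.

**Limitations and Extensions.** The results concern population minimizers over unrestricted classifiers. They do not cover the pseudo-label selection step of the algorithm in [1], and they do not count losses from ties that include a Bayes class. Wasserstein balls with unequal distances between labels need not satisfy data processing and require a separate analysis.

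# Supplementary Material

## A Technical Details

### A.1 Preliminaries about Ambiguity Sets and Saddle Points

**Lemma 1.** *Let $\Gamma$ be admissible.*

*(a) The function $\phi$ is continuous, $\phi(0)=0$, and $\phi(1)=\phi_0(1)$. The ratio $\phi(a)/a$ is nondecreasing. Each point of the graph of $\phi$ is a convex combination of two points of the graph of $\phi_0$.*

*(b) If $Q\in\Gamma(P)$ and $B\subseteq[K]$, then $Q(B)\ge\phi_0(P(B))\ge\phi(P(B))$.*

*(c) For $S,S'\in\Delta$, we have $\phi_0(a)S+(1-\phi_0(a))S'\in\Gamma(aS+(1-a)S')$. In particular, $\theta P+(1-\theta)\Delta\subseteq\Gamma(P)$.*

*Proof.* Closedness of the graph makes $\phi_0$ lower semicontinuous, and $0\le\phi_0(a)\le a$. The graph of $\phi$ is therefore the lower boundary of the convex hull of the compact planar set $\{(a,b):\phi_0(a)\le b\le1\}$. This gives continuity, the endpoint values, and the two-point representation. Convexity and $\phi(0)=0$ make the ratio nondecreasing.

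For (b), apply the kernel that sends $B$ to 1 and its complement to 2. For (c), take a distribution attaining $\phi_0(a)$, and apply the kernel whose first row is $S$ and whose other rows are $S'$. ∎

It follows that $\phi$ is strictly increasing where it is positive. Also, $\delta$ is concave and vanishes at 0 and 1. Hence either $\delta\equiv0$, or $\delta>0$ on $(0,1)$.

Let $\mathcal A$ be the set of means $\mathbb EQ$, where $Q\in\Gamma(P)$ is chosen separately for each annotation. This set is compact and convex, it contains $p$, and $\mathsf R(\psi)=\max_{q\in\mathcal A}\langle q,\ell(\psi)\rangle$.

**Lemma 2.** *Minimizers of $\mathsf R$ exist and have finite loss vectors. For each minimizer $\psi$, there is $q=\mathbb EQ\in\mathcal A$ such that $Q$ maximizes $\langle\cdot,\ell(\psi)\rangle$ over $\Gamma(P)$ almost surely, and*
$$\psi_j>\psi_i\ \Longrightarrow\ q_j\ge q_i.\tag{A1}$$
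*For the cross-entropy loss, $\psi=q$, and $q$ maximizes $H$ over $\mathcal A$.*

*Proof.* The risk is lower semicontinuous, finite at the uniform prediction, and at least $\langle p,\ell(\psi)\rangle$. This proves the first assertion.

The minimax theorem [11] allows supremum and infimum to be exchanged for a continuous concave-convex function on convex sets, one of which is compact. Apply it to $\mathcal A$ and the set of predictions with finite loss vector. We obtain $q\in\mathcal A$ that maximizes $\inf_{\psi'}\langle q,\ell(\psi')\rangle$, with value $\mathsf R(\psi)$. Thus $q$ and $\psi$ are best responses to each other.

Optimality of $q$ forces optimality of each $Q$. Exchanging $\psi_i$ and $\psi_j$ gives (A1). For the cross-entropy loss, the infimum equals $H(q)$ and can be attained only at $\psi'=q$. ∎

The next lemma controls a worst-case distribution on $K$ classes through the binary function $\phi$. Let $\Phi(x,y)=y\phi(x/y)$ for $0\le x\le y$, with $\Phi(0,0)=0$. As the perspective of a convex function, $\Phi$ is jointly convex.

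**Lemma 3.** *Let $\ell\in\mathbb R^K$ be nonconstant, let $A=\arg\min_j\ell_j$, and let $Q$ maximize $\langle\cdot,\ell\rangle$ over $\Gamma(P)$. Then:*

*(a) $Q_jP_i\le Q_iP_j$ whenever $\ell_j<\ell_i$;*

*(b) $Q(A)\le\theta P(A)$;*

*(c) $Q_i\ge\Phi\big(P_i,\,1-P(A)/|A|\big)$ for every $i\notin A$.*

*Proof.* (a) Let $M$ send $j$ to $i$ with probability $P_i$, send $i$ to $j$ with probability $P_j$, and otherwise keep the label. Then $PM=P$, so $QM\in\Gamma(P)$. Optimality gives
$$0\ge\langle QM-Q,\ell\rangle=(Q_jP_i-Q_iP_j)(\ell_i-\ell_j).$$

(b) If $P(A)=0$, apply (a) with some $i$ for which $P_i>0$ to get $Q(A)=0$. Otherwise put $w=Q(A)/P(A)$. Summing (a) over $j\in A$ gives $Q_i\ge wP_i$ for $i\notin A$.

The vector $g$ with $g_j=\max_k\ell_k-\ell_j$ is nonnegative, and it equals a positive constant on $A$. Hence $\langle Q,g\rangle\ge w\langle P,g\rangle$ and $\langle P,g\rangle>0$. Choose $k$ with $g_k=0$. Since $Q$ minimizes $\langle\cdot,g\rangle$ and $\theta P+(1-\theta)e_k\in\Gamma(P)$, we also have $\langle Q,g\rangle\le\theta\langle P,g\rangle$. Thus $w\le\theta$.

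(c) We may assume $P_i>0$. Put $v=P(A)/|A|$, $s=P(A)+P_i$, and $a=P_i/(1-v)$. By Lemma 1(b) and part (a),
$$\phi(s)\le Q(A)+Q_i\le sQ_i/P_i.$$
Since $(P_i+v)(1-v)-P_i=v(1-v-P_i)\ge0$, we have $a\le P_i+v\le s$. Therefore
$$Q_i\ge P_i\frac{\phi(s)}s\ge P_i\frac{\phi(a)}a=\Phi(P_i,1-v).\qquad∎$$

**Lemma 4.** *Suppose that $q\in\Delta$ satisfies (A1), and that $q_jp_i\le q_ip_j$ whenever $\psi_j>\psi_i$. Then $\psi$ is not reversed.*

*Proof.* Suppose that a Bayes class $i$ lies outside $A=\arg\max\psi$. By (A1), some $j\in A$ has $q_j>0$. Then $q_jp_i\le q_ip_j\le q_jp_j$, so $j$ is also a Bayes class. ∎

### A.2 Proof of Theorem 2.1

**Step 1: Upper bound.** Let $\psi$ be a reversed minimizer, let $A=\arg\max\psi=\arg\min\ell(\psi)$, and let $i$ be a Bayes class. Put $t=p(A)/|A|$. Since $t<p_i\le1-t$, we have $t<1/2$.

Take $q=\mathbb EQ$ from Lemma 2. By (A1), every coordinate of $q$ in $A$ is at least every coordinate outside $A$. Together with Lemma 3(b), this gives
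$$\theta t\ \ge\ q(A)/|A|\ \ge\ \max\{1/K,\ q_i\}.\tag{A2}$$
In particular, a reversal requires $K\theta>2$. Lemma 3(c) and Jensen's inequality then give
$$\theta t\ge q_i\ge(1-t)\,\phi\Big(\frac{p_i}{1-t}\Big).\tag{A3}$$

By (A2), the number $\theta t/(1-t)$ lies in $[\theta/(K\theta-1),\theta)$. Let $a$ be the unique solution of $\phi(a)=\theta t/(1-t)$. Then $a$ is feasible in (2), $t=\phi(a)/(\theta+\phi(a))$, and (A3) yields $p_i\le(1-t)a$. Consequently,
$$p_i-t\le(1-t)a-t=\frac{\theta a-\phi(a)}{\theta+\phi(a)}.$$

**Step 2: Lower bound.** Let $K\theta>2$, so that $K\ge3$. If $\delta\equiv0$, there is nothing to prove. Otherwise, fix $a<1$ with $\phi(a)>\theta/(K\theta-1)$. Such points are dense in the feasible interval of (2). By Lemma 1(a), we can write
$$(a,\phi(a))=\lambda(a',\phi_0(a'))+(1-\lambda)(a'',\phi_0(a'')).$$

Put $t_0=\phi(a)/(\theta+\phi(a))$. Then $(1-t_0)\phi(a)=\theta t_0>1/K$ and $(1-t_0)a>t_0$. For $t$ slightly larger than $t_0$, let
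$$P=\begin{cases}e_2&\text{with probability }t,\\ a'e_1+(1-a')u&\text{with probability }(1-t)\lambda,\\ a''e_1+(1-a'')u&\text{with probability }(1-t)(1-\lambda).\end{cases}$$
One annotator realizes this law, and $p_1=(1-t)a>t=p_2$.

By Lemma 1(c), $\mathcal A$ contains the point $q^\circ=((1-t)\phi(a),\ \theta t,\ r,\dots,r)$, where $r$ normalizes the sum. Our choice of $t$ ensures that
$$q_2^\circ>q_1^\circ>1/K>r>0.$$
By Lemma 1(b), every $q\in\mathcal A$ has $q_1\ge q_1^\circ$ and $q_2\ge q_2^\circ$.

Let $\psi^\circ$ minimize $\langle q^\circ,\ell(\cdot)\rangle$. By convexity, we may take its last $K-2$ coordinates to be equal. Exchanging coordinates shows that $\psi_2^\circ\ge\psi_1^\circ\ge\psi_3^\circ$. With $\ell=\ell(\psi^\circ)$, the function
$$\langle q,\ell\rangle=\ell_3-q_1(\ell_3-\ell_1)-q_2(\ell_3-\ell_2)$$
is therefore maximized over $\mathcal A$ at $q^\circ$. Hence $\min\mathsf R=\min\langle q^\circ,\ell(\cdot)\rangle$, and every minimizer $\psi$ of $\mathsf R$ also minimizes $\langle q^\circ,\ell(\cdot)\rangle$. For the cross-entropy loss, this means $\psi=q^\circ$.

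For a general loss, exchanging coordinates shows that $\psi_2$ is a largest coordinate. Suppose that $\psi_j=\psi_2$ for some $j\ne2$. This common value lies in $(0,1/2]$. Moving mass from $j$ to 2 changes $\langle q^\circ,\ell(\psi)\rangle$ at the rate $(q_2^\circ-q_j^\circ)\mathcal T'(\psi_2)<0$, a contradiction.

Thus class 2 is the unique top class, and the reversal cost is at least $(1-t)a-t$. Letting $t\downarrow t_0$ and taking the supremum over $a$ proves (2). ∎

### A.3 Proofs of Corollaries 2.2 and 2.3 and Remark 2.1

**Corollary 2.2.** When $K\theta>2$, the feasible interval in (2) contains points of $(0,1)$. Hence $\Lambda=0$ if and only if $\delta\equiv0$. This holds for the contamination family. Conversely, if $\delta\equiv0$, Lemma 1(b) gives $Q_j\ge\theta P_j$ for all $j$ and all $Q\in\Gamma(P)$. Thus $\Gamma(P)\subseteq\theta P+(1-\theta)\Delta$, and Lemma 1(c) gives the opposite inclusion.

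**Corollary 2.3(a).** Here $\phi(a)=(a-\varrho)_+$ and $\theta=1-\varrho$. If $K\theta>2$, then $t=\phi(a)/(\theta+\phi(a))$ ranges over $[1/(K\theta),1/2]$. The objective in (2) equals $\varrho(1-2t)$, which is largest at the left endpoint.

**Corollary 2.3(b).** Here $\theta=1$ and $\phi(a)=(a-\sqrt{\epsilon a(1-a)})_+$. On the feasible interval, the objective is $z/(1-z)$ with $z=\sqrt{\epsilon a(1-a)}/(1+a)$. The maximum of $z$ is $\sqrt{\epsilon/8}$, attained at $a=1/3$. The assumption on $\epsilon$ says that this point is feasible.

**Corollary 2.3(c).** Positivity follows from Corollary 2.2, since $\theta=1$. Pinsker's inequality gives $a-\phi(a)\le\sqrt{\epsilon/2}$. For feasible $a<1$, the divergence constraint is active. Taylor's theorem then gives $a-\phi(a)=\sqrt{2\epsilon\xi(1-\xi)}$ for some $\xi\in[\phi(a),a]$. Therefore
$$\frac{\Lambda}{\sqrt\epsilon}\to\max_{1/(K-1)\le a\le1}\frac{\sqrt{2a(1-a)}}{1+a}.$$
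The maximizer is $1/2$ for $K=3$ and $1/3$ for $K\ge4$.

**Remark 2.1.** If $P=p$ almost surely, Lemmas 2, 3(a) and 4 exclude reversal. Next, Lemma 1 gives $\Gamma(e_j)=\theta e_j+(1-\theta)\Delta$. With perfect annotations, (1) therefore coincides with the risk of a contamination family, which has no reversed minimizer. ∎

### A.4 Proof of Theorem 3.1

By Lemma 1(b), every $q\in\mathcal A$ satisfies
$$q_j\ge\theta p_j-\mathbb E\delta(P_j)\qquad\text{for all }j.\tag{A4}$$
Combining this with (A2) gives
$$\Lambda_R\le\theta^{-1}\sup_p\max_i\mathbb E\delta(P_i).\tag{A5}$$
Write $L_j=L_j(\widetilde{\mathbf y})$ for the likelihood of the $R$ annotations under class $j$.

For both lower bounds, we fix $t\in(1/(K\theta),1/2)$, put $B=\{1,2\}$, and use
$$p=(t+\eta)e_1+(t-\eta)e_2+(1-2t)u,\tag{A6}$$
where $\eta=\eta_R>0$ tends to zero. Let $q$ be the entropy maximizer over $\mathcal A$, which is the optimal prediction by Lemma 2. Also let $q^\infty=\theta t(e_1+e_2)+(1-2\theta t)u$. All coordinates of $q^\infty$ are positive, and its first two are strictly larger than the others. If $q\to q^\infty$ and $q_1<q_2$, then for large $R$ the prediction is reversed with cost $2\eta$.

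**Step 1: Upper bound in (a).** The function $h(x,y)=(x+y)\delta(x/(x+y))$ is nonnegative, concave and positively homogeneous. It is therefore superadditive, and so nondecreasing in each argument. Put $W_{ij}=\sum_{\widetilde{\mathbf y}}h(L_i,L_j)$ and $W=\max_{i\ne j}W_{ij}$. For a nonempty proper subset $F$ of $[K]$,
$$\mathbb E\delta(P(F))=\sum_{\widetilde{\mathbf y}}h\Big(\sum_{i\in F}p_iL_i,\ \sum_{j\notin F}p_jL_j\Big).$$
Monotonicity and homogeneity imply
$$\big(\min_kp_k\big)\max_{i\in F,\,j\notin F}W_{ij}\ \le\ \mathbb E\delta(P(F))\ \le\sum_{i\in F,\,j\notin F}W_{ij}.\tag{A7}$$

Fix $\zeta\in(0,\beta)$. For $a\le1/2$, we have $2\delta(1/2)a\le\delta(a)\le a$. Together with the assumption on $\delta$ near 1, this gives positive constants $c,c'$ such that
$$c\,x\min(1,y/x)^{\beta+\zeta}\le h(x,y)\le c'x\min(1,y/x)^{\beta-\zeta}.$$

There are polynomially many empirical distributions $\nu$ of $R$ annotations. Under class $i$, each has probability $\exp\{-R\,\mathrm{KL}(\nu\|\tau_i)+O(\log R)\}$ [12, Section 11.1]. Thus, for $b>0$,
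$$\begin{aligned}-\frac1R\log\sum_{\widetilde{\mathbf y}}L_i\min(1,L_j/L_i)^b&\to\min_{\nu\in\Delta}\max_{0\le s\le b}\big\{\mathrm{KL}(\nu\|\tau_i)+s\langle\nu,\log(\tau_i/\tau_j)\rangle\big\}\\&=\max_{0\le s\le b}\Big\{-\log\sum_m\tau_{i,m}^{1-s}\tau_{j,m}^s\Big\}.\end{aligned}$$
The equality uses the minimax theorem and the minimizer $\nu\propto\tau_i^{1-s}\tau_j^s$. Letting $\zeta\downarrow0$ gives $W_{ij}=e^{-RC_\beta(i,j)+o(R)}$. By (A5) and (A7),
$$\Lambda_R\le KW/\theta=e^{-RC_\beta+o(R)}.$$

**Step 2: A competitor for the entropy maximizer.** Let class 2 belong to no minimizing pair. Then $W_{2j}$ and $W_{j2}$ are $o(W)$ for every $j\ne2$. For each large $R$, we relabel the other classes so that $W=W_{13}$. The constants below do not depend on this labeling. Take $\eta\le W$ in (A6).

Since $\phi=\phi_0$, Lemma 1(c) shows that $\mathcal A$ contains
$$q''=\mathbb E\big[\phi(P(B))\,P(\cdot\mid B)+\{1-\phi(P(B))\}\,P(\cdot\mid B^c)\big].$$
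We have $q''(B)=2\theta t-\mathbb E\delta(P(B))$, and $q_i''\le\theta p_i$ for $i\in B$. By (A4) and (A7), it follows that $q_i''=\theta t+O(W)$ for $i\in B$. We now adjust the other coordinates.

- If $\theta=1$, then (A4) and normalization give $q''=q^\infty+O(W)$. Set $\sigma=1$ and $q'=q''$.
- If $\theta<1$, set $\sigma=(1-\theta)/K$. Since $(1-\sigma)(1-\theta)\ge(K-2)\sigma$, there is a distribution $S$ on $B^c$ for which $q'=\sigma q''+(1-\sigma)\{\theta p+(1-\theta)S\}$ is constant on $B^c$. By Lemma 1(c) and convexity, $q'\in\mathcal A$.

In both cases, (A7) gives
$$q'=q^\infty+O(W),\qquad q'(B)\le2\theta t-c_0W,\qquad c_0=\frac{\sigma(1-2t)}{K-2}.\tag{A8}$$

**Step 3: Lower bound in (a).** For $z\in\Delta$, let $\bar z$ be obtained by averaging its coordinates within $B$ and within $B^c$. Then
$$H(z)=G(z(B))-\mathrm{KL}(z\|\bar z),\qquad G(b)=-b\log\frac b2-(1-b)\log\frac{1-b}{K-2}.$$
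The function $G$ is concave, and $G'(2\theta t)<0$ because $2\theta t>2/K$. By (A8), $\mathrm{KL}(q'\|\bar q')=O(W^2)$. For large $R$, the inequality $H(q)\ge H(q')$ therefore gives
$$|G'(q'(B))|\,\{q(B)-q'(B)\}+\mathrm{KL}(q\|\bar q)\le O(W^2).$$

Hence $q(B)\le2\theta t-c_0W+O(W^2)$. By (A4), we also have $q(B)\ge2\theta t-O(W)$. The same display then shows that $\mathrm{KL}(q\|\bar q)\to0$, so $q\to q^\infty$.

Finally, (A4) and (A7) give $q_2\ge\theta(t-\eta)-o(W)$. Thus
$$q_1-q_2=q(B)-2q_2\le2\theta\eta-c_0W+o(W).$$
With $\eta=c_0W/4$, this is negative for large $R$. Hence $\Lambda_R\ge c_0W/2$, which proves (a).

**Step 4: Upper bound in (b).** Now $\theta=1$. For $a<1$, the divergence constraint gives
$$(1-\phi(a))\log\frac1{1-a}\le\epsilon+\log2.$$
Also $\delta(a)\le\min\{a,1-\phi(a)\}$. For $z\in(0,1)$, considering the cases $1-a\le z$ and $1-a>z$ yields
$$\delta(a)\le\frac{\epsilon+\log2}{\log(1/z)}+\frac{\min(a,1-a)}z.$$
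Since $\min(x,y)\le x^{1-s}y^s$ for $s\in[0,1]$,
$$\mathbb E\min(P_i,1-P_i)\le\sum_{j\ne i}\sum_{\widetilde{\mathbf y}}\min(L_i,L_j)\le Ke^{-RC_1}.$$
Taking $z=e^{-RC_1/2}$ gives $\mathbb E\delta(P_i)=O(1/R)$ uniformly in $p$. The upper bound follows from (A5).

**Step 5: Lower bound in (b).** Put $D_{ij}=\mathrm{KL}(\tau_i\|\tau_j)$, and $d_i=\min_{j\ge3}D_{ij}$ for $i\in B$. We may assume $d_1<d_2$. Use (A6) with
$$\eta=\frac{t\epsilon}{4R}\Big(\frac1{d_1}-\frac1{d_2}\Big).$$
By (A4) and Step 4, $q\to q^\infty$. Let $\ell=-\log q$. Then $\ell_j-\ell_i\to0$ when $i,j$ are both in $B$ or both in $B^c$. For $i\in B$ and $j\notin B$, this difference tends to a constant $g>0$. Write $q=\mathbb EQ$ as in Lemma 2.

Call the annotations *$i$-typical* if their empirical distribution is within $R^{-1/3}$ of $\tau_i$ in every coordinate. For large $R$, these events are disjoint. By Hoeffding's inequality, they have probabilities $p_i+o(1/R)$. The following estimates are uniform on the $i$-typical event.

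On this event, $\log(1/P_j)=R(D_{ij}+o(1))$ for $j\ne i$. For any $Q'\in\Delta$, put $x_j=RQ'_j$. Then
$$\mathrm{KL}(Q'\|P)=\sum_{j\ne i}x_j(D_{ij}+o(1))-H(Q')+o(1).$$
Since $H\le\log K$, feasibility forces $x_j=O(1)$ for $j\ne i$. This implies $H(Q')=o(1)$, so
$$\sum_{j\ne i}x_jD_{ij}\le\epsilon+o(1).\tag{A9}$$
Conversely, any fixed nonnegative $(x_j)_{j\ne i}$ with $\sum_{j\ne i}x_jD_{ij}<\epsilon$ is feasible for large $R$. The optimal $Q$ maximizes $\sum_{j\ne i}x_j(\ell_j-\ell_i)$, and there are two cases.

- If $i\in B$, the objective is $g\sum_{j\ge3}x_j+o(1)$. Comparison with a competitor that uses only a class attaining $d_i$ gives $\sum_{j\ge3}x_j\ge\epsilon/d_i-o(1)$. Then (A9) forces $\sum_{j\ge3}x_j=\epsilon/d_i+o(1)$ and $x_{3-i}=o(1)$.
- If $i\notin B$, the objective is $-g(x_1+x_2)+o(1)$. Comparison with $e_i$ gives $x_1+x_2=o(1)$.

Taking expectations gives $q_i=p_i-t\epsilon/(Rd_i)+o(1/R)$ for $i\in B$. Hence $q_1-q_2=-2\eta+o(1/R)<0$, and $\Lambda_R\ge2\eta$ for large $R$. ∎

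### A.5 Proof of Theorem 3.2

Adding a multiple of $z-1$ to $f(z)$ does not change $D_f$.

**Case 1: $f$ is affine on $[1,\infty)$.** We may assume that $f=0$ on this interval, so that $f$ is nonincreasing. Fix an instance. We claim that, for every $q\in\Delta$,
$$\min\{\mathbb E D_f(Q\|P):\mathbb EQ=q\}=D_f(q\|p).\tag{A10}$$

Joint convexity shows that the left side is at least the right side. For the converse, assume $q\ne p$ and put $w_j=\min(1,q_j/p_j)$. Let $M$ keep label $j$ with probability $w_j$, and otherwise redraw it from the distribution proportional to $(q-p)_+$. Then $pM=q$. The choice $Q=PM$ has mean $q$ and satisfies $Q_j\ge w_jP_j$. Hence
$$\mathbb ED_f(Q\|P)\le\sum_jp_jf(w_j)=D_f(q\|p),$$
which proves (A10).

Therefore $\mathfrak R_\epsilon(\psi)$ is the maximum of $\mathbb E\langle q(\mathbf X),\ell(\psi(\mathbf X))\rangle$ over the compact convex set
$$\{q(\cdot):\mathbb ED_f(q(\mathbf X)\|p(\mathbf X))\le\epsilon\}.$$
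This expression does not involve the annotators.

For any minimizer $\psi$, the minimax argument of Lemma 2 gives a worst-case $q(\cdot)$ that satisfies (A1) at every instance. At any one instance, apply the kernel from the proof of Lemma 3(a), with $p$ in place of $P$. By data processing, this preserves feasibility. Thus $q_jp_i\le q_ip_j$ whenever $\psi_j>\psi_i$, and Lemma 4 excludes reversal.

**Case 2: $f$ is not affine on $[1,\infty)$.** Normalize so that $f'(1-)=0$. Then $f\ge0$ and $f'(1+)<f'(\infty)$. The convex function
$$d(y)=\tfrac12f(1-2y)+\tfrac12f(1+2y)$$
vanishes only at zero. For small $\epsilon$, choose $y>0$ with $d(y)=5\epsilon$, and let $\lambda>0$ be the right derivative of $d$ at $y$. As $\epsilon\downarrow0$, we have $y\to0$ and $\lambda\to f'(1+)$.

Let $P$ equal $e_1$, $e_2$ and $\frac12e_1+\frac12u$ with probabilities $(7+y)/20$, $(9-y)/20$ and $1/5$, respectively. Then $p_1=(9+y)/20>p_2$.

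Let $Q^\circ$ leave the first two posteriors unchanged and replace the third by $(\frac12-y)e_1+(\frac12+y)u$. It uses exactly the budget $\epsilon$, and its mean is
$$q^\circ=\frac{9-3y}{20}e_1+\frac{9-y}{20}e_2+\frac{1+2y}{10}u.$$
Class 2 is the unique top class of $q^\circ$. It remains to show that $q^\circ$ is the unique minimizer.

Put $\ell=-\log q^\circ$ and $\gamma=(\ell_3-\ell_1)/\lambda>0$. Since $(\ell_3-\ell_2)/(\ell_3-\ell_1)\to1$, we have $\gamma f'(\infty)\ge\ell_3-\ell_2$ for small $\epsilon$. We check that $Q^\circ$ maximizes $\langle Q,\ell\rangle-\gamma D_f(Q\|P)$ for each value of $P$.

- Let $P=e_1$ or $P=e_2$. Moving mass $z$ off the label gains at most $z(\ell_3-\ell_2)$ and incurs a penalty of at least $\gamma zf'(\infty)$. Thus $z=0$ is optimal.
- Let $P=\frac12e_1+\frac12u$, and write $Q_1=\frac12-z$. The divergence is $\frac12f(1-2z)+Q_2f'(\infty)+\sum_{j\ge3}P_jf(Q_j/P_j)$, which is at least $d(z)$ by data processing. Also $\langle Q,\ell\rangle\le\ell_3-(\ell_3-\ell_1)Q_1$. Both bounds are equalities for $Q=Q_1e_1+(1-Q_1)u$. The resulting objective is a constant plus $\gamma\{\lambda z-d(z)\}$, which is maximized at $z=y$.

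For every $Q$ that is feasible in (3), it follows that
$$\mathbb E\langle Q,\ell\rangle\le\mathbb E\langle Q^\circ,\ell\rangle+\gamma\{\mathbb ED_f(Q\|P)-\epsilon\}\le H(q^\circ).$$
Thus $\mathfrak R_\epsilon(q^\circ)=H(q^\circ)$. For any $\psi\ne q^\circ$, feasibility of $Q^\circ$ gives $\mathfrak R_\epsilon(\psi)\ge\langle q^\circ,-\log\psi\rangle>H(q^\circ)$. The unique minimizer is therefore $q^\circ$, and it is reversed. ∎
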